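# Hyperspectral Image Data Reduction with Noise-Level Error and Optimal Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data reduction discards most pixels of a hyperspectral image so that an expensive endmember extraction method can be run on the rest. Consider the linear mixing model with $r\ge 3$ endmembers, pure pixels, and noise level $\epsilon$. Mizutani proved that, if $\epsilon<\rho/9$, every set of pixels generating the conical hull of the image contains a pixel within $(9/\rho+1)\epsilon$ of each endmember signature. Here $\rho\le 1$ measures the conditioning of the signatures. This paper removes the conditioning from the error and determines how many pixels this costs. We give a reduction with error $4\epsilon$ that keeps at most $(C/\rho)^{r-2}$ pixels, whatever the numbers of pixels and bands, and we show that $(c/\rho)^{r-2}$ are necessary. More generally, the smallest worst-case error attainable with $\lambda\ge 2r$ pixels is of order
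$$\epsilon+\min\{1,\epsilon/\rho\}\,\lambda^{-1/(r-2)}.$$
All constants are absolute, and this rate requires no relation between $\epsilon$ and $\rho$. The reduction solves a nearly linear number of linear programs whose size does not depend on the number of pixels. For the conical hull reduction itself, we determine the optimal leading constants in the error and in the noise threshold.

## 1. Introduction

Endmember extraction recovers the spectra of the materials that make up a hyperspectral image (HSI). Self-dictionary methods, such as the linear programming (LP) method of [5, 10, 16], do this with provable robustness to noise. Their optimization models have a variable for every pair of pixels, so it is natural to shrink the image before solving them.

Such a reduction should keep few pixels, and it should not lose the pixels that resemble the endmembers. Mizutani [17] analyzed the second requirement for the reduction that preserves the conical hull of the image. This paper studies the two requirements together and finds the optimal trade-off between them.

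### Signal Model

An HSI with $d$ bands and $n$ pixels is stored as a matrix $A=[a_1,\dots,a_n]\in\mathbb R^{d\times n}$. The linear mixing model with pure pixels reads
$$A=WH+V,\qquad W\in\mathbb R_+^{d\times r},\qquad H=[I,\bar H]\Pi\in\mathbb R_+^{r\times n},\tag{1.1}$$
where $\Pi$ is a permutation matrix. The columns $w_1,\dots,w_r$ of $W$ are the endmember signatures. The $i$th columns $h_i$ of $H$ and $v_i$ of $V$ are the abundance vector and the noise of pixel $i$. Pixel $i$ is *pure* for endmember $j$ if $h_i$ is the $j$th unit vector. We take the columns of $W$ and $H$ to sum to one, and each $v_i$ to have $L_1$ norm at most $\epsilon$.

### Motivation and Research Question

Before any reduction, each signature is within $\epsilon$ of some pixel, namely a pure one. After the conical hull reduction, the guarantee of [17] is $(9/\rho+1)\epsilon$, where $\rho$ is small when the signatures are nearly linearly dependent. A loss of this kind does occur, because noise can push a pure pixel into the cone generated by mixed pixels that are far from it.

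The conical hull reduction also has no size guarantee. Arbitrarily small noise can bend an edge of the convex hull of the signatures into a strictly convex arc, and every pixel on that arc is then kept.

We therefore ask whether a reduction can keep the error at $O(\epsilon)$ with a number of pixels independent of $n$ and $d$. More generally, what is the best error for a given number of pixels?

### Contributions

First, we answer both questions. Theorem 3.1 gives an error bound for every pixel budget, and this bound reaches $4\epsilon$ at a budget independent of $n$, $d$, and $\epsilon$. Theorem 3.2 gives a matching lower bound, which holds for every algorithm.

Second, we show that the trade-off is attained by an algorithm whose cost is nearly linear in $n$ and which does not need to know the conditioning. At low noise, it is also nearly optimal on each individual image (Theorem 3.6). It takes a bound on the noise as input. Doing without this bound multiplies the budget by a logarithmic factor, and that factor is necessary (Corollary 4.2).

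Third, we sharpen the theorem of [17] in its own setting. Theorem 3.5 weakens its hypothesis, strengthens its conclusion, and has optimal leading constants.

Section 2 formulates the problem and reviews the conical hull reduction. Section 3 states the results and the algorithm. Section 4 applies them to endmember extraction and discusses prior work, and Section 5 concludes. The main proofs are in Appendices A–D.

### Notation

We write $[n]=\{1,\dots,n\}$, $e_j$ for a unit vector, $\mathbf 1$ for the all-ones vector, and $\Delta_m=\{x\in\mathbb R^m_+:\mathbf 1^\top x=1\}$. Entries are written $x(j)$ and $H(j,i)$. The submatrix formed by the columns indexed by $\mathcal K$ is $A(\mathcal K)$, and $W_{-j}$ is $W$ without its $j$th column. The conical and convex hulls of the columns of $A$ are $\operatorname{cone}(A)$ and $\operatorname{conv}(A)$.

All distances are $L_1$ distances, and $\|V\|_1$ is the largest $L_1$ norm of a column of $V$. The distance from a point to a set is $\operatorname{dist}(x,\mathcal X)$, and it is $+\infty$ if the set is empty. We often use that the distance to a nonempty convex set is a convex function.

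## 2. The Data Reduction Problem

### 2.1. Problem Formulation

Throughout, $r\ge3$ and $\epsilon>0$. We work under the assumption used in [17].

**Assumption 2.1.** The matrix $A$ has the form (1.1), and

- (a) every column of $W$ and of $H$ sums to one;
- (b) $\|V\|_1\le\epsilon$.

We call $(W,H,V)$ a *representation of $A$ with noise level $\epsilon$*. One matrix can have many representations. Given one, we fix a pure pixel $i_j$ for each $j\in[r]$ and put $m_i=Wh_i$. The triangle inequality gives
$$\|Ac-WHc\|_1\le\epsilon\quad(c\in\Delta_n),\qquad \Big\|a_i-\sum_{j=1}^rH(j,i)\,a_{i_j}\Big\|_1\le2\epsilon\quad(i\in[n]).\tag{2.1}$$

For a matrix $B$ with columns $b_k$, define
$$\operatorname{err}(B,W)=\max_{j\in[r]}\min_k\|w_j-b_k\|_1 .$$

**Problem 2.2.** Given $A$, $r$, $\epsilon$, and a budget $\lambda$, find $\mathcal K\subset[n]$ with $|\mathcal K|\le\lambda$ such that $\operatorname{err}(A(\mathcal K),W)$ is small.

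Three conditioning parameters appear in the literature, in [17], [10], and [1] respectively:
$$\rho(W)=\min_{\|x\|_1=1}\|Wx\|_1,\quad \kappa(W)=\min_j\operatorname{dist}(w_j,\operatorname{cone}(W_{-j})),\quad \alpha(W)=\min_j\operatorname{dist}(w_j,\operatorname{conv}(W_{-j})).$$
We omit the argument when it is clear. Since $\|w_j-W_{-j}x\|_1\ge\rho\,(1+\|x\|_1)$, we have
$$\rho\le\kappa\le\alpha,\qquad \kappa\le1 .$$
The parameters $\kappa$ and $\alpha$ can be positive when $\rho=0$, for example when $r>d$. We prove the main upper bound in terms of $\alpha$ and the lower bound in terms of $\rho$, so the trade-off holds for all three parameters.

### 2.2. Review of the Conical Hull Reduction

Let $\Gamma(A)$ be the family of sets $\mathcal K\subset[n]$ with $\operatorname{cone}(A(\mathcal K))=\operatorname{cone}(A)$.

**Theorem 2.3** (Mizutani [17, Theorem 3.2]). *Let Assumption 2.1 hold with $\epsilon<\rho/9$. Then every $\mathcal K\in\Gamma(A)$ contains distinct indices $k_1,\dots,k_r$ with $\|w_j-a_{k_j}\|_1<(9/\rho+1)\epsilon$ for all $j$.*

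The algorithms DR and DRS of [17] compute a minimal member of $\Gamma(A)$. The experiments there show that the LP method loses accuracy when it is run on this set alone. The REDIC method of [17] therefore adds randomly chosen pixels until a budget is reached. Our algorithm can be read as a way to choose these additional pixels with a worst-case guarantee.

## 3. Theoretical Results on Data Reduction and Algorithm Design

### 3.1. Main Theorem

The main theorem concerns the algorithm DRR described in Section 3.2. Put
$$\tau=\min\{1,\,44\epsilon/\alpha\},$$
with $\tau=1$ if $\alpha=0$.

**Theorem 3.1.** *Let Assumption 2.1 hold and let $\ell\ge r$ be an integer. On input $(A,r,\epsilon,\ell)$, DRR returns a set $\mathcal K$ with $|\mathcal K|\le2\ell$ that contains indices $k_1,\dots,k_r$ satisfying*
$$\|w_j-a_{k_j}\|_1\le3\epsilon+\max\Big\{\epsilon,\ 10\,\tau\Big(\frac{89r}{\ell}\Big)^{1/(r-2)}\Big\}\qquad(j\in[r]).\tag{3.1}$$
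*In particular, if $\epsilon<\alpha/8$ and $\ell\ge89r\,(440/\alpha)^{r-2}$, then*

- *$k_1,\dots,k_r$ are distinct, and*
- *$\|w_j-a_{k_j}\|_1\le4\epsilon$ for every $j\in[r]$.*

The proof is in Appendix A. DRR is randomized, but the theorem holds for every outcome of its random choices.

The hypothesis $\epsilon<\rho/9$ of Theorem 2.3 implies $\epsilon<\alpha/8$. Hence, wherever that theorem applies, DRR replaces the bound $(9/\rho+1)\epsilon$ by $4\epsilon$ and adds a size guarantee. The next theorem shows that the size has the right order. Its basic case is $L=1$. Larger values of $L$ are used in Section 4.1 for an unknown noise level.

**Theorem 3.2.** *Let $0<\gamma\le1/4$ and let $\lambda\ge L\ge1$ be integers. There are a nonnegative matrix $A$ with $r$ rows and a finite nonempty family of representations of $A$ with the following properties.*

- *Each member has $\rho(W)\ge\gamma$, carries a label $b\in[L]$, and has noise level $8^{1-b}\epsilon$.*
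- *For every matrix $B$ with at most $\lambda$ columns, at least half of the members satisfy*
$$\operatorname{err}(B,W)>\frac{8^{1-b}}{2304}\,\min\Big\{1,\frac\epsilon\gamma\Big\}\Big(\frac L\lambda\Big)^{1/(r-2)}.$$

The proof is in Appendix C. The columns of $B$ need not be pixels. By averaging over the family, every randomized algorithm incurs this error on some member with probability at least $1/2$.

Define $\mathcal E(\lambda,r,\epsilon,\gamma)$ as the infimum, over all rules that select at most $\lambda$ columns, of the worst-case error. The worst case is taken over all $n$, all $d$, and all inputs satisfying Assumption 2.1 with $\rho(W)\ge\gamma$. A rule may depend on $r$, $\epsilon$, and $\gamma$.

**Corollary 3.3.** *For $\lambda\ge2r$ and $\epsilon,\gamma\in(0,1]$,*
$$\mathcal E(\lambda,r,\epsilon,\gamma)=\Theta\Big(\epsilon+\min\Big\{1,\frac\epsilon\gamma\Big\}\lambda^{-1/(r-2)}\Big),$$
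*with absolute constants. The same holds if $\rho$ is replaced by $\kappa$ or $\alpha$ in the definition of $\mathcal E$.*

*Proof.* For the upper bound, use Theorem 3.1 with $\ell=\lfloor\lambda/2\rfloor\ge\lambda/3$, and note that $(267r)^{1/(r-2)}\le801$.

For the lower bound, the input $W=H=I$, $A=(1+\epsilon)I$ gives $\mathcal E\ge\epsilon$. This suffices when $\gamma>1/4$. For $\gamma\le1/4$, combine it with Theorem 3.2 for $L=1$. The last assertion follows from $\rho\le\kappa\le\alpha$. ∎

In particular, for $\epsilon\le\gamma\le1/4$, guaranteeing error $4\epsilon$ requires more than $(9216\gamma)^{-(r-2)}$ columns. Thus the exponent $r-2$ in Theorem 3.1 is exact.

**Remark 3.4.** Distinct indices can be obtained for every $\epsilon$ and $\ell$, at the price of a factor $r$ in the size and $2$ in the error. Let $E$ be the right-hand side of (3.1). The proof of Theorem 3.1 gives $\|a_{i_j}-a_{k_j}\|_1\le E-\epsilon$. Replace each $k\in\mathcal K$ by the set $\mathcal N_k$ of indices of the $r$ columns nearest to $a_k$. First assign $i_j$ to every $j$ with $i_j\in\mathcal N_{k_j}$. For each remaining $j$, all $r$ columns of $A(\mathcal N_{k_j})$ lie within $E-\epsilon$ of $a_{k_j}$, and hence within $2E$ of $w_j$. At least one of them is still unassigned.

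We next show what the family $\Gamma(A)$ guarantees by itself.

**Theorem 3.5.** *Let Assumption 2.1 hold with $\epsilon<\kappa/(4+3\kappa)$. Then every $\mathcal K\in\Gamma(A)$ contains distinct indices $k_1,\dots,k_r$ with*
$$\|w_j-a_{k_j}\|_1\le(4/\kappa+5)\,\epsilon\qquad(j\in[r]).$$
*Neither occurrence of the constant $4$ can be lowered:*

- *(a) For every $r\ge3$, $\gamma\in(0,1)$, and $\epsilon<\gamma/7$, there are an input with $\kappa=\gamma$ and a set $\mathcal K\in\Gamma(A)$ such that $\operatorname{err}(A(\mathcal K),W)\ge4(1-\gamma)\big(1-\frac1{r-1}\big)\epsilon/\gamma-\epsilon$.*
- *(b) For every $c>1/4$, there are inputs with arbitrarily small $\kappa$ and with $\epsilon<c\kappa$ for which some $\mathcal K\in\Gamma(A)$ has fewer than $r$ elements.*

The proof is in Appendix D. For $\rho>0$ we have $\kappa/(4+3\kappa)\ge\kappa/7>\rho/9$ and $4/\kappa+5<9/\rho+1$, so this theorem strengthens Theorem 2.3 throughout its range. Part (a) shows that no analysis of $\Gamma(A)$ alone can give an error bound free of the conditioning.

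### 3.2. Data Reduction Algorithms

DRR first finds a small set of columns whose convex hull approximates the data. For this purpose we use Clarkson's reweighting method [8]. Its application to this task is due to Blum, Har-Peled, and Raichel [6, Lemma 3.2]. The absolute constant $C_0$ below is specified in Appendix B.

**Algorithm 3.1. Hull approximation**

Input: $A$, $r$, $\epsilon$. Output: $\mathcal S\subset[n]$.

1. Give every index weight $1$, and set $t=0$.
2. Draw $\lceil2C_0dr\ln(4r)\rceil$ indices independently, with probabilities proportional to the weights. Let $\mathcal S$ be the set drawn.
3. If all columns are within $2\epsilon$ of $\operatorname{conv}(A(\mathcal S))$, or if $t>6r\ln n$, return $\mathcal S$.
4. Choose a column $a_i$ at distance greater than $2\epsilon$. By LP duality, find $y$ with $\|y\|_\infty\le1$ and $y^\top a_i-2\epsilon>\max_{k\in\mathcal S}y^\top a_k$. Put $\mathcal T=\{k:y^\top a_k\ge y^\top a_i-2\epsilon\}$.
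5. If $\mathcal T$ has at most a fraction $1/(2r)$ of the total weight, double the weights in $\mathcal T$ and increase $t$ by one. In either case, go to Step 2.

Next, DRR tests whether each pixel could be pure. The test is based on reflection. If a mixture $m$ contains at least one half of endmember $j$, then the reflection $2m-w_j$ of $w_j$ through $m$ is again a mixture. So, when $a_i$ is pure, the columns $a_k$ for which $2a_k-a_i$ falls well outside the data hull contain less than one half of that endmember. Such columns cannot reconstruct $a_i$.

Finally, DRR thins out the surviving pixels by the farthest-point selection of Gonzalez [13]. Applied to $\mathcal D\subset[n]$, this procedure starts from any index in $\mathcal D$. It repeatedly adds a new index of $\mathcal D$ whose column is farthest from the set of columns already chosen. It stops when $\ell$ indices are chosen or $\mathcal D$ is exhausted. We denote the result by $\operatorname{FP}(\mathcal D,\ell)$.

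**Algorithm 3.2. DRR: Data reduction via reflection**

Input: $A$, $r$, $\epsilon$, $\ell$. Output: $\mathcal K\subset[n]$.

1. Compute $\mathcal S$ by Algorithm 3.1, and let $\mathcal Q=\operatorname{conv}(A(\mathcal S))$.
2. For each $i\in[n]$, compute $\mathcal F_i=\{k\in\mathcal S:\operatorname{dist}(2a_k-a_i,\mathcal Q)>6\epsilon\}$.
3. Form the candidate set $\mathcal C=\{i\in[n]:\operatorname{dist}(a_i,\operatorname{conv}(A(\mathcal F_i)))>20\epsilon\}$.
4. Return $\mathcal K=\operatorname{FP}(\mathcal C,\ell)\cup\operatorname{FP}([n],\ell)$.

The first set in Step 4 serves the case $\tau<1$, and the second serves the case $\tau=1$. Keeping both makes it unnecessary to know $\alpha$.

**Theorem 3.6.** *DRR has the following properties.*

- *(a) On every input, it solves an expected number $O(nr(\log n+d\log r))$ of LPs, each with $O(dr\log r)$ variables and constraints. Step 4 takes $O(nd\ell)$ arithmetic operations.*
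- *(b) Let Assumption 2.1 hold with $\epsilon<\alpha(W)/44$. For every matrix $B$ with at most $\ell$ columns, $A$ has a representation $(W',H',V')$ with noise level $21\epsilon$ and $\alpha(W')\ge\alpha(W)/2$ such that*
$$\operatorname{err}(A(\mathcal K),W)\le2\operatorname{err}(B,W')+3\epsilon .$$

The proof is in Appendix B. Part (b) concerns the given image and not the worst one. If some list of $\ell$ vectors has error at most $E$ for all these representations of $A$, then DRR has error at most $2E+3\epsilon$.

## 4. Endmember Extraction from the Reduced Data

### 4.1. Guarantees for the Reduced Problem

An error of $4\epsilon$ makes the reduced matrix an instance of the original problem, with the same signatures and comparable noise.

**Corollary 4.1.** *Let Assumption 2.1 hold with $\epsilon<\alpha/8$, and let $\ell\ge89r(440/\alpha)^{r-2}$. If $\mathcal K'$ contains the output of DRR, then $A(\mathcal K')$ satisfies Assumption 2.1 with the same $W$ and with noise level $4\epsilon$.*

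*Proof.* Give column $k_j$ the abundance vector $e_j$ and the noise $a_{k_j}-w_j$, and leave the other columns unchanged. The indices $k_j$ are distinct, so this is well defined. ∎

Every robustness theorem proved under Assumption 2.1 therefore applies after the reduction, with $\epsilon$ replaced by $4\epsilon$. For example, let $\xi=\min_{j\ne j'}\|w_j-w_{j'}\|_1$. By [16, Theorem 3.2], there are absolute constants $c,C>0$ such that the LP method has error at most $Cr\epsilon/\kappa$ whenever $\epsilon<c\kappa\xi/r$. This guarantee survives DRR up to a factor $4$ in both constants. The same argument applied to Theorem 3.5 would give only $O(r\epsilon/\kappa^2)$.

One may take $\mathcal K'$ to be the union of the outputs of DRR and DRS. Then $\mathcal K'\in\Gamma(A)$, so the conical hull is preserved as well.

Unlike DRS, DRR takes $\epsilon$ as input. The next result determines the cost of not knowing it.

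**Corollary 4.2.** *Suppose it is known only that $\epsilon\in[2^{-L},1]$ for an integer $L\ge1$, and let $\lambda\ge2rL$. Then $L$ runs of DRR produce at most $\lambda$ columns with error*
$$O\big(\epsilon+\min\{1,\epsilon/\alpha\}\,(L/\lambda)^{1/(r-2)}\big).$$
*Conversely, let $0<\gamma\le1/4$ and $L\ge2\log_2(1/\gamma)$. Every rule that selects at most $\lambda$ columns without knowing $\epsilon$ has error $\Omega\big((\epsilon/\gamma)(L/\lambda)^{1/(r-2)}\big)$ on some input with $\rho\ge\gamma$ and $\epsilon\in[2^{-L},\gamma]$.*

*Proof.* Run DRR with $\ell=\lfloor\lambda/(2L)\rfloor$ and with each of the noise levels $1,2^{-1},\dots,2^{1-L}$. Return the union of the outputs. One of these levels lies in $[\epsilon,2\epsilon]$, and Theorem 3.1 applies to that run.

For the converse, apply Theorem 3.2 with largest noise level $\gamma$ and with $\lceil L/6\rceil$ labels. All its noise levels are at least $2^{-L/2}\gamma\ge2^{-L}$. ∎

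### 4.2. Discussion of Prior Work

Besides [17], the closest work is that of Arora, Ge, Kannan, and Moitra [1]. Their robust loner test deletes a ball of radius $\Theta(\epsilon/\alpha)$ around a point and asks whether the remaining points can reconstruct it. The test accepts all pure pixels, and it accepts only points within $O(\epsilon/\alpha)$ of a signature. Step 3 of DRR follows this pattern.

Although it is not stated in [1], covering the robust loners by small balls would give error $O(\epsilon)$ with $(C/\alpha)^{r-1}$ columns. That procedure needs $\alpha$ as input and solves LPs with up to $n$ columns. Replacing the ball by the reflection test removes the need for $\alpha$, and it leads to the optimal exponent $r-2$ and to Theorem 3.6(b). The sets $\mathcal Q\cap(2x-\mathcal Q)$ that underlie the test are the Macbeath regions of convex geometry [15].

Most robustness results concern the selection of exactly $r$ columns. Gillis [11] gave a tight analysis of a combinatorial formulation, and Barbarino and Gillis [3] proved tightness results for the successive projection algorithm and its variants. Bounds for LP methods appear in [10, 12, 16], and a noise analysis of vertex enumeration appears in [2]. For general abundances, these error bounds involve the conditioning. Theorem 3.2 shows that this dependence persists until $(c/\rho)^{r-2}$ vectors are allowed. The order $\epsilon/\kappa$ in Theorem 3.5, and its derivation from a lower bound on an abundance, are familiar from this literature. That theorem adds the optimal leading constants for $\Gamma(A)$.

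Bhattacharyya, Kannan, and Kumar [4] studied list learning of the vertices of a polytope from an approximate optimization oracle. Their goal is similar to Problem 2.2, but their accuracy is expressed through the separation of the vertices and not through the noise level. Blum, Har-Peled, and Raichel [6] construct small sets that approximate the convex hull. Such a set need not contain a point within $O(\epsilon)$ of each signature, so we use it only as a first step. Esser et al. [9] reduce the data by clustering with a farthest-first initialization before applying a self-dictionary method. We are not aware of earlier matching bounds on the size and error of a reduction.

## 5. Concluding Remarks

We determined, up to absolute constants in the error, how well a given number of pixels can represent the endmember signatures. The factor $1/\rho$ in the guarantee for the conical hull reduction can be removed, and $\Theta(1/\rho)^{r-2}$ pixels are necessary and sufficient for this in the worst case.

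The results are theoretical, and we have not run experiments. The constants are not optimized, and the explicit budget that guarantees error $4\epsilon$ can exceed the size of common benchmark images. Better constants are therefore a natural next goal. Another is to analyze DRR after the SVD-based dimensionality reduction used in REDIC, since our results apply to the unprojected matrix.

## Appendix A. Analysis of the Reduced Data

In this appendix, Assumption 2.1 holds. We begin with a standard relation between abundances and distances.

**Lemma A.1.** *For $x\in\Delta_r$ and $j\in[r]$,*
$$\alpha\,(1-x(j))\le\|w_j-Wx\|_1\le2\,(1-x(j)).$$

*Proof.* We can write $w_j-Wx=(1-x(j))(w_j-u)$ with $u\in\operatorname{conv}(W_{-j})$, and $\alpha\le\|w_j-u\|_1\le2$. ∎

We also use two properties of the subroutines. The first is proved in Lemma B.1:
$$\operatorname{dist}(a_i,\mathcal Q)\le2\epsilon\qquad(i\in[n]).\tag{A.1}$$
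The second is the basic property of farthest-point selection [13].

**Lemma A.2.** *Let $\mathcal D\ne\emptyset$, and let $R$ be the largest distance from a column of $A(\mathcal D)$ to the set of columns chosen by $\operatorname{FP}(\mathcal D,\ell)$. If $R>0$, then $A(\mathcal D)$ has $\ell+1$ columns with pairwise distances at least $R$.*

*Proof.* Since $R>0$, exactly $\ell$ columns were chosen. The largest distance to the chosen set never increases during the procedure. Hence each chosen column is at distance at least $R$ from the earlier ones. Add a column that attains the final value $R$. ∎

### A.1. Proof of Theorem 3.1

The theorem follows from two propositions. The first locates the candidates.

**Proposition A.3.** *Let $\epsilon<\alpha/44$.*

- *(a) The pure pixels $i_1,\dots,i_r$ belong to $\mathcal C$.*
- *(b) For every $i\in\mathcal C$, there are $j\in[r]$ and $g\in\Delta_r$ such that*
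$$\big\|w_j-\tfrac12(m_i+Wg)\big\|_1\le10\epsilon\qquad\text{and}\qquad1-H(j,i)\le20\epsilon/\alpha .$$

The second says that $\operatorname{conv}(W)$ has thickness at most $\alpha$ in one direction. This is why the exponent is $r-2$ and not $r-1$.

**Proposition A.4.** *Let $\delta>0$. A set of points in $\operatorname{conv}(W)$ with pairwise distances greater than $\delta$ has at most $(1+2\alpha/\delta)(1+8/\delta)^{r-2}$ elements.*

*Proof of Theorem 3.1.* Let $\mathcal D=\mathcal C$ if $\tau<1$, and let $\mathcal D=[n]$ if $\tau=1$. Define
$$\mathcal P_j=(1-\tau)w_j+\tau\operatorname{conv}(W)\qquad(j\in[r]).$$
If $H(j,i)\ge1-\tau$, then $(h_i-(1-\tau)e_j)/\tau\in\Delta_r$, so $m_i\in\mathcal P_j$. Therefore $\mathcal D$ contains $i_1,\dots,i_r$, and $m_i\in\mathcal P_1\cup\dots\cup\mathcal P_r$ for all $i\in\mathcal D$. This follows from Proposition A.3 when $\tau<1$ and is trivial when $\tau=1$.

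Put $x=(\ell/(89r))^{1/(r-2)}$ and $\delta=\max\{\epsilon,10\tau/x\}$. We claim that $\mathcal P_1\cup\dots\cup\mathcal P_r$ contains at most $\ell$ points with pairwise distances greater than $\delta$.

If $x\le5$, then $\delta\ge2\tau$. Each $\mathcal P_j$ has diameter at most $2\tau$, so there are at most $r\le\ell$ such points.

If $x>5$, apply Proposition A.4 with $\delta/\tau$ in place of $\delta$. Since $\alpha\tau\le44\epsilon$, the number of points is at most
$$r\Big(1+\frac{88\epsilon}\delta\Big)\Big(1+\frac{8\tau}\delta\Big)^{r-2}\le89r\Big(1+\frac{4x}5\Big)^{r-2}\le89r\,x^{r-2}=\ell .$$
This proves the claim.

Let $R$ be as in Lemma A.2. If $R>2\epsilon+\delta$, the lemma gives $\ell+1$ indices in $\mathcal D$ whose noiseless columns $m_i$ have pairwise distances greater than $\delta$. This contradicts the claim. Hence, for each $j$, some $k_j\in\operatorname{FP}(\mathcal D,\ell)\subset\mathcal K$ satisfies $\|a_{i_j}-a_{k_j}\|_1\le2\epsilon+\delta$. Together with $\|w_j-a_{i_j}\|_1\le\epsilon$, this gives (3.1).

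If $\ell\ge89r(440/\alpha)^{r-2}$, then $x\ge440/\alpha$ and $10\tau/x\le\epsilon$, so the error is at most $4\epsilon$. An equality $k_j=k_{j'}$ with $j\ne j'$ would then give $\alpha\le\|w_j-w_{j'}\|_1\le8\epsilon$, which is impossible when $\epsilon<\alpha/8$. ∎

### A.2. Proof of Proposition A.3

We first show that any column $a_i$, together with the columns indexed by $\mathcal F_i$, approximately generates all the data.

**Lemma A.5.** *For $i\in[n]$, let $\mathcal R_i=\operatorname{conv}(A(\mathcal F_i\cup\{i\}))$. Every column of $A$ is within $8\epsilon$ of $\mathcal R_i$.*

*Proof.* Let $E=\max_{k\in\mathcal S}\operatorname{dist}(a_k,\mathcal R_i)$. By convexity, every point of $\mathcal Q$ is within $E$ of $\mathcal R_i$.

If $k\in\mathcal F_i$, then $a_k\in\mathcal R_i$. If $k\in\mathcal S\setminus\mathcal F_i$, then some $q\in\mathcal Q$ satisfies $\|a_k-\frac12(a_i+q)\|_1\le3\epsilon$. Since $a_i\in\mathcal R_i$, convexity gives $\operatorname{dist}(a_k,\mathcal R_i)\le3\epsilon+E/2$.

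Thus $E\le3\epsilon+E/2$, that is, $E\le6\epsilon$. The lemma now follows from (A.1). ∎

*Proof of Proposition A.3.* **Part (a).** Let $i=i_j$. Suppose that $k\in\mathcal S$ has $H(j,k)\ge1/2$. Then $g=2h_k-e_j$ belongs to $\Delta_r$, and
$$2a_k-a_i=Wg+2v_k-v_i .$$
Each signature is within $3\epsilon$ of $\mathcal Q$ by (A.1), and hence so is $Wg$. It follows that $\operatorname{dist}(2a_k-a_i,\mathcal Q)\le6\epsilon$, so $k\notin\mathcal F_i$.

Consequently, every point of $\operatorname{conv}(A(\mathcal F_i))$ is within $\epsilon$ of a point $Wx$ with $x\in\Delta_r$ and $x(j)<1/2$. By Lemma A.1, its distance from $a_i$ is at least $\alpha/2-2\epsilon>20\epsilon$. Hence $i\in\mathcal C$.

**Part (b).** Let $i\in\mathcal C$. By Lemma A.5, for each $j$ there is $c_j\in\Delta_n$, supported on $\mathcal F_i\cup\{i\}$, with $\|a_{i_j}-Ac_j\|_1\le8\epsilon$. Put $c=\sum_jH(j,i)c_j\in\Delta_n$. By (2.1),
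$$\|a_i-Ac\|_1\le10\epsilon .$$

Suppose that $c(i)\le1/2$. Then $a_i-Ac=(1-c(i))(a_i-f)$ for some $f\in\operatorname{conv}(A(\mathcal F_i))$, and so $\|a_i-f\|_1\le20\epsilon$. This contradicts $i\in\mathcal C$. Therefore $c(i)>1/2$, and some $j$ has $c_j(i)>1/2$.

For this $j$, we have $2c_j-e_i\in\Delta_n$. Put $g=H(2c_j-e_i)\in\Delta_r$, so that $Hc_j=\frac12(h_i+g)$. Then
$$\big\|w_j-\tfrac12(m_i+Wg)\big\|_1\le\|w_j-a_{i_j}\|_1+\|a_{i_j}-Ac_j\|_1+\|Ac_j-WHc_j\|_1\le10\epsilon .$$
By Lemma A.1 and $g(j)\le1$, the left-hand side is at least $\alpha(1-H(j,i))/2$. This gives the second inequality. ∎

### A.3. Proof of Proposition A.4

Choose $j$ and $u\in\operatorname{conv}(W_{-j})$ with $\|w_j-u\|_1=\alpha$. Write each of the given points as $x=Wh$ with $h\in\Delta_r$. Then
$$x=x'+h(j)(w_j-u),\qquad x'=h(j)u+\sum_{j'\ne j}h(j')w_{j'}\in\operatorname{conv}(W_{-j}).$$

Split $[0,1]$ into $\lfloor2\alpha/\delta\rfloor+1$ intervals of equal length, and group the points by the interval that contains $h(j)$. Within a group, the terms $h(j)(w_j-u)$ differ by at most $\delta/2$ in norm. The corresponding points $x'$ therefore have pairwise distances greater than $\delta/2$.

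These points lie within distance $2$ of $u$ in the affine hull of $W_{-j}$, which has dimension at most $r-2$. In that space, the balls of radius $\delta/4$ around them are disjoint and lie in the ball of radius $2+\delta/4$ around $u$. Comparing volumes shows that a group has at most $(1+8/\delta)^{r-2}$ points. There are at most $1+2\alpha/\delta$ groups. ∎

## Appendix B. Analysis of the Cost and Output of DRR

We use the $\varepsilon$-net theorem [14, 7] in the following form. There is an absolute constant $C_0$ with the following property. For every probability measure on a finite subset of $\mathbb R^d$ and every $\eta\in(0,1)$, an independent sample of size at least $C_0(d/\eta)\ln(2/\eta)$ meets all closed halfspaces of measure greater than $\eta$, with probability at least $1/2$.

The next lemma is Clarkson's argument [8] in our setting.

**Lemma B.1.** *On every input, Algorithm 3.1 performs $O(r\log n)$ rounds in expectation. Under Assumption 2.1, its output satisfies (A.1).*

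*Proof.* The set $\mathcal T$ in Step 4 is cut out by a closed halfspace and is disjoint from $\mathcal S$. Apply the $\varepsilon$-net theorem with $\eta=1/(2r)$. Conditionally on the past, each round either returns or increases $t$ with probability at least $1/2$. The algorithm stops once $t>6r\ln n$, which proves the first claim.

Under Assumption 2.1, (2.1) gives $y^\top a_i\le\max_jy^\top a_{i_j}+2\epsilon$. Thus $\mathcal T$ always contains one of $i_1,\dots,i_r$. After $t$ doublings, one of these indices has weight at least $2^{t/r}$, while the total weight is at most $n(1+\frac1{2r})^t$. Hence
$$t\le\frac{r\ln n}{\ln2-1/2}\le6r\ln n .$$
The algorithm can therefore return only through the first condition of Step 3. ∎

The following lemma shows that every candidate is a pure pixel in another representation of $A$.

**Lemma B.2.** *Let Assumption 2.1 hold with $\epsilon<\alpha/44$, and let $i\in\mathcal C$. Then $A$ has a representation $(W',H',V')$ with noise level $21\epsilon$ such that $m_i$ is a column of $W'$ and $\alpha(W')\ge\alpha-20\epsilon\ge\alpha/2$.*

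*Proof.* Take $j$ and $g$ from Proposition A.3(b), and obtain $W'$ from $W$ by replacing $w_j$ with $m_i$. The point
$$\frac{m_i+\sum_{j'\ne j}g(j')w_{j'}}{2-g(j)}\in\operatorname{conv}(W')$$
is within $20\epsilon/(2-g(j))\le20\epsilon$ of $w_j$. Thus every column of $A$ is within $21\epsilon$ of $\operatorname{conv}(W')$. Since $H(j,i)>0$, the index $i$ differs from all $i_{j'}$ with $j'\ne j$. These $r$ indices serve as the pure pixels, which gives the representation.

It remains to bound $\alpha(W')$. For $u\in\operatorname{conv}(W_{-j})$, Lemma A.1 gives $\|w_j-\frac12(u+Wg)\|_1\ge\alpha/2$. Comparing with Proposition A.3(b), we obtain $\|m_i-u\|_1\ge\alpha-20\epsilon$.

For $j'\ne j$, every point of $\operatorname{conv}(W'_{-j'})$ equals $Wx$ for some $x\in\Delta_r$ with $x(j')\le H(j',i)\le20\epsilon/\alpha$. By Lemma A.1, its distance from $w_{j'}$ is at least $\alpha-20\epsilon$. ∎

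*Proof of Theorem 3.6.* **Part (a).** Every distance computed in Steps 1–3 of DRR is the value of an LP with $O(d+|\mathcal S|)=O(dr\log r)$ variables and constraints. Each round of Algorithm 3.1 solves $n$ such LPs, and Steps 2 and 3 of DRR solve at most $n(|\mathcal S|+1)$ more. Lemma B.1 gives the stated count. In Step 4, each new index requires an update of at most $n$ distances.

**Part (b).** Let $R$ be as in Lemma A.2 with $\mathcal D=\mathcal C$. Proposition A.3(a) gives $\operatorname{err}(A(\mathcal K),W)\le R+\epsilon$. If $R\le2\epsilon$, the original representation suffices.

Otherwise, there are $\ell+1$ candidates whose noiseless columns have pairwise distances at least $R-2\epsilon$. A column of $B$ is at distance less than $R/2-\epsilon$ from at most one of these. Hence one of them, say $m_i$, is at distance at least $R/2-\epsilon$ from all columns of $B$. The representation given by Lemma B.2 then satisfies $R\le2\operatorname{err}(B,W')+2\epsilon$. ∎

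## Appendix C. Analysis of the Lower Bound

We prove Theorem 3.2 by placing many pixels near the apex of a flat simplex, in such a way that any of them could be the apex.

**Construction.** Let $q=r-2$ and $N=\lceil2\lambda/L\rceil\le3\lambda/L$. Put $\theta=qN^{-1/q}/12$, and take a maximal subset of $[1/2,1]^q$ with pairwise distances greater than $\theta$. The closed balls of radius $\theta$ around its points cover the cube, and each has volume $(2\theta)^q/q!$. Since $q!\ge(q/3)^q$, the subset has at least $q!/(4\theta)^q\ge N$ points. Let $\mathcal Z$ consist of $N$ of them.

Define the following vectors in $\Delta_r$:
$$\bar u=\Big(\underbrace{\tfrac1{2q},\dots,\tfrac1{2q}}_{q},\tfrac12,0\Big),\qquad p=(1-4\gamma)\bar u+4\gamma e_r,\qquad u_z=\bar u+\tfrac1{2q}\big(z,-\mathbf 1^\top z,0\big)\quad(z\in\mathcal Z).$$
We have $0\le u_z\le2\bar u$ entrywise. Hence both $u_z$ and $u'_z=2\bar u-u_z$ are convex combinations of $e_1,\dots,e_{r-1}$. For $b\in[L]$ and $z\in\mathcal Z$, set
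$$s_b=\frac{8^{1-b}}{16}\min\Big\{1,\frac\epsilon\gamma\Big\},\qquad w_{b,z}=(1-s_b)p+s_bu_z .$$
Let the columns of $A$ be $e_1,\dots,e_{r-1}$ and all the vectors $w_{b,z}$. They all lie in $\operatorname{conv}([e_1,\dots,e_{r-1},p])$.

**The representations.** Fix $(b,z)$, write $s=s_b$, and let $W=[e_1,\dots,e_{r-1},w_{b,z}]$. We have
$$w_{b,z}+su'_z=(1+s)p+2s(\bar u-p)\qquad\text{and}\qquad\|\bar u-p\|_1=8\gamma .$$
Dividing the first identity by $1+s$ gives
$$\operatorname{dist}(p,\operatorname{conv}(W))\le16\gamma s\le8^{1-b}\epsilon .$$
By convexity, every column of $A$ is within $8^{1-b}\epsilon$ of $\operatorname{conv}(W)$. The columns of $W$ are themselves columns of $A$. Thus $A$ has a representation with endmember matrix $W$ and noise level $8^{1-b}\epsilon$.

The last entry of $w_{b,z}$ is $\beta=4\gamma(1-s)\in[2\gamma,1]$. The first $r-1$ columns of $W^{-1}$ are unit vectors, and its last column has norm $(2-\beta)/\beta$. Therefore
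$$\rho(W)=\frac1{\|W^{-1}\|_1}=\frac{\beta}{2-\beta}\ge\gamma .$$

**Separation.** Put $R_b=s_bN^{-1/q}/48$. We claim that the closed balls with centers $w_{b,z}$ and radii $R_b$ are pairwise disjoint.

For equal labels and $z\ne z'$,
$$\|w_{b,z}-w_{b,z'}\|_1\ge\frac{s_b}{2q}\|z-z'\|_1>\frac{s_b\theta}{2q}=2R_b .$$

For different labels, let $f(x)$ be the sum of the first $q$ entries of $x-p$. This function is $1$-Lipschitz, and
$$f(w_{b,z})=s_b\Big(2\gamma+\frac{\mathbf 1^\top z}{2q}\Big)\in[s_b/4,\ s_b].$$
If $b<b'$, the distance between the two centers is thus at least $s_b/4-s_b/8=s_b/8>R_b+R_{b'}$. This proves the claim.

There are $NL\ge2\lambda$ balls, so at least half of them contain no column of $B$. For the corresponding representations,
$$\operatorname{err}(B,W)>R_b\ge\frac{8^{1-b}}{2304}\min\Big\{1,\frac\epsilon\gamma\Big\}\Big(\frac L\lambda\Big)^{1/q},$$
where we used $N^{-1/q}\ge\frac13(L/\lambda)^{1/q}$. ∎

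## Appendix D. Analysis of the Conical Hull Reduction

We prove Theorem 3.5. By LP duality,
$$\operatorname{dist}(w_j,\operatorname{cone}(W_{-j}))=\max\{y^\top w_j:\ \|y\|_\infty\le1,\ W_{-j}^\top y\le0\}.\tag{D.1}$$

**The upper bound.** Fix $j$. By scaling a maximizer in (D.1), we obtain $y$ with $\|y\|_\infty\le1$, $y^\top w_j=\kappa$, and $W_{-j}^\top y\le0$. Let
$$s=\frac{\kappa-\epsilon}{1+\epsilon}>0,\qquad z=y-s\mathbf 1 .$$
Then $\|z\|_\infty\le1+s$ and $\kappa-s=\epsilon(1+s)$. Hence $z^\top a_{i_j}\ge\kappa-s-\epsilon(1+s)=0$.

The vector $a_{i_j}$ is nonzero because $\epsilon<1$, and it lies in $\operatorname{cone}(A(\mathcal K))$. So some $k_j\in\mathcal K$ satisfies
$$0\le z^\top a_{k_j}\le\kappa H(j,k_j)-s+\epsilon(1+s).$$
Rearranging gives
$$1-H(j,k_j)\le\frac{2\epsilon(1+s)}\kappa=\frac{2\epsilon(1+\kappa)}{\kappa(1+\epsilon)}<\frac12,$$
where the last inequality is equivalent to $\epsilon<\kappa/(4+3\kappa)$. A column of $H$ has at most one entry greater than $1/2$, so the indices $k_j$ are distinct. By Lemma A.1,
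$$\|w_j-a_{k_j}\|_1\le2(1-H(j,k_j))+\epsilon\le(4/\kappa+5)\epsilon .$$

**Part (a).** Let $\bar u$ be the mean of $e_1,\dots,e_{r-1}\in\mathbb R^r$. Put $p=(1-\gamma)\bar u+\gamma e_r$ and $W=[e_1,\dots,e_{r-1},p]$. The distance in (D.1) equals $\gamma$ for $j=r$. For $j<r$, the choice $y=2e_j-\mathbf 1$ shows that it is at least $1$. Thus $\kappa=\gamma$.

Set $t=2\epsilon(1-\gamma)/\gamma\in(0,1)$. Let the columns of $A$ be $p-\epsilon e_r$, together with
$$e_j\quad\text{and}\quad b_j=(1-t)p+te_j+\epsilon e_r\qquad(j\in[r-1]).$$
Assumption 2.1 holds, and the mean of the vectors $b_j$ is $\bar b=(1+2\epsilon)p-\epsilon e_r$. With
$$\sigma=\frac{\gamma-\epsilon}{\gamma-\epsilon+2\epsilon\gamma}\le\frac1{1+2\epsilon},$$
we have
$$p-\epsilon e_r=\sigma\bar b+(1-\gamma)\big(1-\sigma(1+2\epsilon)\big)\bar u .$$
Both coefficients are nonnegative. The columns other than $p-\epsilon e_r$ therefore give a set $\mathcal K\in\Gamma(A)$.

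Finally, $\|p-e_j\|_1\ge2(1-\frac1{r-1})$ and $\|p-b_j\|_1\ge t\|p-e_j\|_1-\epsilon$. Every retained column is thus at distance at least $2t(1-\frac1{r-1})-\epsilon$ from $p$, as claimed.

**Part (b).** Let $d=3$, $r=4$, and $0<\theta\le1/2$. Take
$$w_1=e_1,\quad w_2=e_2,\quad w_3=\tfrac13(1+\theta,1-\theta,1),\quad w_4=\tfrac13(1-\theta,1+\theta,1).$$
In (D.1), use $y=(1,-1,-1)$ for $w_1$ and $y=(0,-1/(1+\theta),1)$ for $w_3$, and argue symmetrically for $w_2$ and $w_4$. This gives $\kappa\ge2\theta/(3(1+\theta))$. Also, $\kappa\le\|w_3-w_4\|_1=4\theta/3$.

Put $\epsilon=\theta/(3(2-\theta))$ and
$$A=\big[e_1,\ e_2,\ w_3-\epsilon e_3,\ w_4-\epsilon e_3,\ \tfrac12(w_3+w_4)+\epsilon e_3\big].$$
Assumption 2.1 holds, and
$$a_3=(1-\theta)a_5+\tfrac{2\theta}3a_1,\qquad a_4=(1-\theta)a_5+\tfrac{2\theta}3a_2 .$$
Hence the three-element set $\{1,2,5\}$ belongs to $\Gamma(A)$. As $\theta\to0$, we have $\kappa\to0$ and $\epsilon/\kappa\le(1+\theta)/(2(2-\theta))\to1/4$. ∎
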